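# Minimax Limits for Reliable Identification of Granger Causality in Autoregressions of Large Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality asks whether the past of one time series helps to predict another. Consider a Gaussian bivariate autoregression of order $p$, with $n$ samples and $k$ non-zero coefficients in the target equation. Das and Babadi proved that a LASSO-based statistic detects cross-coefficients of squared norm of order $k\log(2p)/n$. They expected this scale to be essentially final, and left open a lower bound for arbitrary tests. We determine the optimal scale. With at most $s$ non-zero cross-coefficients and error probabilities at most $\delta$, it is of order

$$\frac1n\left[s\log\left(1+\frac{\sqrt{p\log(1/\delta)}}{s}\right)+\log\frac1\delta\right]$$

whenever $n\gtrsim p\log^3n\,\log(n/\delta)$. This rate does not involve $k$, and a polynomial-time test attains it without sparsity of any other coefficient. The condition on $p$ is sharp up to logarithms, because the formula can fail when $p/n\to\infty$, however slowly. For arbitrary $p$, we show that the factor $\log p$ in the original guarantee can be replaced by $\log\min\{n,p\}$.

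## I. Introduction

Deciding whether one time series drives another is a basic task in economics, neuroscience and biology. In Granger's formulation [1], $y_t$ has a Granger causal (GC) influence on $x_t$ if its past improves the prediction of $x_t$. In a bivariate autoregressive (BVAR) model of order $p$, this is a hypothesis about $p$ cross-regression coefficients. Slow dynamics require a large $p$, so the hypothesis and the nuisance parameters are both high-dimensional.

Least squares and sparse estimation both address this difficulty. Least squares tests allow dense coefficients, but their theory requires $p$ to grow slowly. Gupta and Seo [2] detect squared norms of order $\sqrt p/n$, and their conditions for autoregressions include $p^3=o(n)$. With many weakly exogenous regressors, least squares can be seriously biased [3]. The LASSO theory for time series [4] and the associated de-biased or post-selection tests [5]–[8] instead require sparse nuisance parameters. Recent model-free tests [9] are asymptotic and use a fixed number of features of the source series.

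The closest work is that of Das and Babadi [10], who compare the prediction errors of a full and a reduced LASSO fit. Their main theorem separates the hypotheses at squared norm of order $k\log(2p)/n$, where $k$ counts the auto- and cross-regression coefficients together. Their converse applies only to their own statistic, and they list a converse for all statistics as future work.

In this paper, we improve their theorem and supply that converse:

1. We give a test whose detection scale depends only on the sparsity $s$ of the cross-coefficients. At a fixed error probability it is at most of order $\min\{s\log(2p),\sqrt p\}/n$, for $p$ up to order $n/\log^4n$ (Theorem 1).
2. No test does better, jointly in $n$, $p$, $s$ and $\delta$ (Theorem 2).
3. For every $p$, a linear program detects squared norms of order $k\log(2\min\{n,p\})/n$ (Theorem 3).
4. For $p\gg n$, shared autocorrelation can imitate a GC influence, and the rate of Theorem 1 is in general unattainable (Theorem 4).

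Section II formulates the problem and introduces our statistic. Section III contains the theorems and their proofs, and Section IV concludes. Supporting results are proved in the appendices.

## II. Background and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For $f(z)=\sum_jf_jz^j$ on the unit circle, put $f(\mathsf B)x_t=\sum_jf_jx_{t-j}$. Integrals and $L^r$ norms on the circle use normalized Lebesgue measure. Throughout, $n\ge3$, $0<\delta\le1/10$, and

$$N=n+p,\qquad q=\min\{n,p\},\qquad \ell=\log(1/\delta).$$

The block Toeplitz matrix $T(f)=(f_{t-t'})_{t,t'=1}^N$ satisfies $\|T(f)\|\le\|f\|_{L^\infty}$ and $\|T(f)\|_F^2\le N\int\|f\|_F^2$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the bound $M$ of Assumption 1 below.

### A. Granger Causality in the BVAR Model

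We observe $\{x_t,y_t\}_{t=-p+1}^n$ from

$$A(\mathsf B)\begin{bmatrix}x_t\\y_t\end{bmatrix}=\begin{bmatrix}\epsilon_t\\\epsilon'_t\end{bmatrix},\qquad A(z)=I-\sum_{j=1}^pA_jz^j,$$

where the noise vectors are i.i.d. $\mathcal N(0,\Sigma)$. The equation for $x_t$ has coefficients $\theta^*=[\theta^*_{(1)};\theta^*_{(2)}]\in\mathbb R^{2p}$, which multiply the lags of $x$ and of $y$, respectively. We abbreviate $b=\theta^*_{(2)}$ and $b(z)=\sum_{j=1}^pb_jz^j$. The null hypothesis of no GC influence is $b=0$.

### B. Existing Detection Guarantees

Theorem 1 of [10] distinguishes $b=0$ from $\|b\|^2\ge\mathscr Bk\log(2p)/n$ when $n\ge\max\{\mathscr C'',\mathscr D''k\}\log(2p)$. Its error bound is a negative power of $p$ plus a term exponentially small in $n$.

With independent observations, sparse signals can be detected at the smaller scale $s\log(1+\sqrt p/s)/n$ when $p\lesssim n$ [11], [12]. Those arguments do not transfer directly, since here the regressors are built from the responses and neighboring rows of the design share almost all their entries.

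### C. A Statistic Based on the Two-Sided Regression

Sims [13] showed that $y$ has no GC influence on $x$ exactly when the regression of $y_t$ on the whole process $x$ puts no weight on the future. The error in this regression is independent of the design. We exploit this independence, and use the familiar device of learning a direction from one part of the data and testing it on another [14], [15].

Put $K=M^2$, $L=p(\lceil3K^2\log n\rceil+1)$ and $m=\lfloor n/4\rfloor$. Take the time blocks

$$I_1=\{L+1,\dots,L+m\},\qquad I_2=\{2L+m+1,\dots,2L+2m\}.$$

For $a=1,2$, let $W_a=(x_{t+i})_{t\in I_a,\,-L\le i\le L}$. Orthonormalize its columns in the order $i=-L,\dots,L$. This gives $W_a=\sqrt m\,O_aR_a$, with $R_a$ upper triangular and, almost surely, of positive diagonal. Let $Z_a\in\mathbb R^p$ consist of the entries $i=1,\dots,p$ of $O_a^\top y_{I_a}$.

With $\operatorname{soft}_\lambda(v)=\operatorname{sign}(v)(|v|-\lambda)_+$ applied entrywise, define

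$$w=\operatorname{soft}_\lambda(Z_1),\qquad \lambda^2=4K\log\Big(1+\frac{\sqrt{p\ell}}s\Big),\qquad \mathcal S_{y\mapsto x}=\frac{w^\top Z_2}{\|w\|},$$

where $0/0=0$. The computation takes $O(nL^2)$ operations.

## III. Theoretical Results

We first state the assumptions and determine the minimax rate. We then turn to orders that exceed the sample size.

### A. Key Assumptions and Their Implications

**Assumption 1.** The process is stationary, and $\det A(z)\ne0$ for $|z|\le1$. For a known $M\ge2$, the eigenvalues of $\Sigma$ and of $A(z)^HA(z)$, $|z|=1$, lie in $[1/M,M]$.

This is the assumption of [4], [10], with a common bound on the spectral quantities that enter their constants. The noise components may be correlated, and $x$ may influence $y$. The spectral density $F=A^{-1}\Sigma A^{-H}$ has eigenvalues in $[1/K,K]$, and so does the covariance $T(F)$ of the data.

**Assumption 2.** $\|b\|_0\le s$ and $\|\theta^*\|_0\le k$, where $1\le s\le\min\{k,p\}$.

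The choice $k=2p$ leaves $\theta^*_{(1)}$ unrestricted, and $s=p$ then leaves $b$ unrestricted. The equation for $y_t$ is never required to be sparse.

**Definition 1.** A test is *reliable at $r$* if it errs with probability at most $\delta$ under every process that satisfies both assumptions and has $b=0$ or $\|b\|^2\ge r$. The *minimax separation* $r^*$ is the infimum of the $r$ at which some test is reliable.

We write $\mathcal R(d)=s\log(1+\sqrt{d\ell}/s)+\ell$.

### B. Main Theoretical Results

**Theorem 1 (Main Theorem).** *There are constants $\mathscr B,\mathscr D\ge1$, depending only on $M$, with the following property. If*

$$n\ge\mathscr D\,p\log^3n\,\log(n/\delta),\tag{1}$$

*then, for every $k$, the test that rejects when $\mathcal S_{y\mapsto x}>3M\sqrt\ell$ is reliable at $\mathscr B\,\mathcal R(p)/n$.*

*Proof.* We reduce to a conditionally Gaussian model, and then treat the two hypotheses in turn. For large $\mathscr D$, condition (1) makes $n$ large and gives $\ell\le n$, $2L+1\le m$ and $3L+2m\le n$. The statistic is therefore well defined.

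**Step 1.** Proposition A.1 gives $y=h(\mathsf B)x+u$, with $u$ independent of the whole process $x$. It also gives a deterministic $\mu\in\mathbb R^p$ with

$$\|\mu\|\le C\|b\|,\qquad b^\top\mu\ge c\|b\|^2.\tag{2}$$

Condition on $x$, and write $Z_a=\mu^{(a)}+\xi_a$ with $\mu^{(a)}=\mathbb E[Z_a\mid x]$. Put $\Lambda=\sqrt m\|b\|$. By Proposition A.2, with probability at least $1-\delta/2$,

$$\|\mu^{(a)}-\sqrt m\,\mu\|\le1+C\mathscr D^{-1/2}\Lambda,\qquad a=1,2.\tag{3}$$

Fix such an $x$. The entries of $\xi_a$ are inner products of orthonormal vectors with $u_{I_a}$. Hence $\xi_1,\xi_2$ are jointly centered Gaussian, each with covariance between $I/K$ and $KI$.

The two blocks are more than $L$ apart. Subtracting a trigonometric polynomial of degree $L$ from the spectral density of $u$ therefore leaves their cross-covariance unchanged. By Proposition A.1(c), this cross-covariance has norm at most $Cn^{-3}$. Thus

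$$\xi_2=H\xi_1+\xi',\qquad\|H\|\le Cn^{-3},$$

where $\xi'$ is centered Gaussian, independent of $\xi_1$, with covariance at most $KI$.

By Lemma C.1(a), with probability at least $1-\delta/4$ we have both $\|H\xi_1\|\le1$ and $|w^\top\xi'|\le\sqrt{2K\log(16/\delta)}\,\|w\|$. Since $\delta\le1/10$, this gives

$$\Big|\mathcal S_{y\mapsto x}-\frac{w^\top\mu^{(2)}}{\|w\|}\Big|\le1+2.2M\sqrt\ell.\tag{4}$$

**Step 2.** If $b=0$, then (2) and (3) give $\|\mu^{(2)}\|\le1$. Since $M\sqrt\ell\ge3$, (4) yields $\mathcal S_{y\mapsto x}\le2+2.2M\sqrt\ell<3M\sqrt\ell$.

**Step 3.** Suppose that $\|b\|^2\ge\mathscr B\mathcal R(p)/n$, so that $\Lambda^2\ge\mathscr B\mathcal R(p)/5$. Let $S$ be the support of $b$, and let $\beta=\mathscr B^{-1/2}+\mathscr D^{-1/2}$. For small $\beta$, (2) and (3) imply

$$\|\mu^{(1)}_S\|\ge c\Lambda,\qquad\|\mu^{(a)}\|\le C\Lambda,\qquad\|\mu^{(1)}-\mu^{(2)}\|\le C\beta\Lambda.$$

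Also, $\lambda\sqrt s+\sqrt\ell\le C\beta\Lambda$.

For a symmetric variable $\xi$, the map $v\mapsto\mathbb E\operatorname{soft}_\lambda(v+\xi)$ is odd, non-decreasing, $1$-Lipschitz, and within $\lambda$ of the identity. Hence $\bar w=\mathbb E[w\mid x]$ satisfies

$$\|\bar w\|\le\|\mu^{(1)}\|,\qquad\bar w_j\mu^{(1)}_j\ge\max\{0,\,|\mu^{(1)}_j|^2-\lambda|\mu^{(1)}_j|\}.$$

For small $\beta$ it follows that

$$\bar w^\top\mu^{(2)}\ge\|\mu^{(1)}_S\|^2-\lambda\sqrt s\,\|\mu^{(1)}_S\|-\|\mu^{(1)}\|\,\|\mu^{(1)}-\mu^{(2)}\|\ge c\Lambda^2.$$

Next, put $\chi=\sqrt{p\ell}/s$. We have $\|w\|\le\|\mu^{(1)}\|+\|\operatorname{soft}_\lambda(\xi_1)\|$, and integrating the Gaussian tail gives

$$\mathbb E\|\operatorname{soft}_\lambda(\xi_1)\|^2\le4Kp\,e^{-\lambda^2/(2K)}=\frac{4Kp}{(1+\chi)^2}.$$

As functions of $\xi_1$, the quantities $w^\top\mu^{(2)}$ and $\|w\|$ are Lipschitz with constants $C\Lambda$ and $1$. By Lemma C.1(a), with probability at least $1-\delta/4$,

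$$w^\top\mu^{(2)}\ge\frac c2\Lambda^2,\qquad\sqrt\ell\,\|w\|\lesssim\sqrt\ell\,\Lambda+\frac{s\chi}{1+\chi}+\ell\lesssim\frac{\Lambda^2}{\sqrt{\mathscr B}}.$$

Here we used $\chi/(1+\chi)\le\log(1+\chi)$. Thus $w^\top\mu^{(2)}/\|w\|\gtrsim\sqrt{\mathscr B\ell}$, and by (4) the test rejects when $\mathscr B$ is large. The failure probabilities sum to at most $\delta$. ∎

The converse uses the second moment method of [11], [12]. We apply it to the exact likelihood of all $N$ observations, so it also covers tests that use the initial values.

**Theorem 2 (Necessary Conditions for All Tests).** *If $s\le q$ and $\ell\le n/\log^2n$, then*

$$r^*\ge c\min\big\{\mathcal R(q)/n,\ \sqrt{\ell/N}\big\}.$$

*Proof.* Let $\rho^2$ be $c_0$ times this minimum, for a small constant $c_0$. Under the null, take standard white noise, with density $f_0$. Under the alternative, take

$$x_t=b(\mathsf B)y_t+\epsilon_t,\qquad y_t=\epsilon'_t,\qquad\Sigma=\operatorname{diag}(1-\rho^2,1),$$

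with density $f_b$. The support of $b$ is a uniform $s$-subset of $\{p-q+1,\dots,p\}$. Its non-zero entries are $\pm\rho/\sqrt s$, with independent fair signs.

Since $\mathbb E|b(z)|^4\le3\rho^4$, Markov's inequality, Hoeffding's inequality and Lemma C.2 show that

$$\|b\|_{L^4}^4\le24\rho^4,\qquad\|b\|_{L^\infty}\le C\rho\sqrt{\log n}\le C\sqrt{c_0}$$

with probability at least $3/4$. Condition the prior on this event, and let $\bar f$ be the resulting mixture. Its components satisfy both assumptions, and have $\|b\|^2=\rho^2$ and covariance $I+E_b$, where

$$E_b=T\begin{pmatrix}|b|^2-\rho^2&b\\\bar b&0\end{pmatrix},\qquad\|E_b\|\le\frac12.$$

A Gaussian integral and the power series of the logarithm give

$$\log\int\frac{f_bf_{b'}}{f_0}=-\frac12\log\det(I-E_bE_{b'})\le\frac12\operatorname{tr}(E_bE_{b'})+\|E_bE_{b'}\|_F^2.$$

For Hermitian-valued $g$, Jensen's inequality applied to each eigenvector of $T(g)$ gives $\operatorname{tr}T(g)^4\le\operatorname{tr}T(g^4)=N\int\operatorname{tr}g^4$. Therefore

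$$\|E_bE_{b'}\|_F^2\le(\operatorname{tr}E_b^4\,\operatorname{tr}E_{b'}^4)^{1/2}\le CN\rho^4.$$

By Cauchy–Schwarz, the upper left blocks contribute at most $CN\rho^4$ to $\operatorname{tr}(E_bE_{b'})$. Removing the conditioning, we obtain

$$\int\frac{\bar f^2}{f_0}\le\frac{16}9e^{Cc_0^2\ell}\;\mathbb E\exp\Big(\sum_j(N-j)b_jb'_j\Big),\tag{5}$$

where $b,b'$ are independent unconditioned draws. On their supports, $N-j\le2n$.

Put $\chi=\sqrt{q\ell}/s$. If $s\log(1+\chi)\le\ell$, the expectation in (5) is at most $e^{2n\rho^2}\le e^{4c_0\ell}$.

Otherwise $2n\rho^2/s\le4c_0\log(1+\chi)$. The overlap of the supports is hypergeometric, and so is dominated in convex order by a binomial variable [16]. The expectation is therefore at most

$$\exp\Big(\frac{s^2}q\Big[\cosh\frac{2n\rho^2}s-1\Big]\Big)\le e^{8c_0^2\ell}.$$

We used $\cosh(av)-1\le a^2(\cosh v-1)$ for $0\le a\le1$, and $\cosh\log(1+\chi)-1\le\chi^2/2$.

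For small $c_0$, (5) is thus at most $\frac{16}9\delta^{-1/2}$. By Cauchy–Schwarz, a test of level $\delta$ has power at most $\frac43\delta^{1/4}<1-\delta$ against $\bar f$. ∎

**Corollary 1 (Minimax Rate).** *Under (1), for all $1\le s\le p$ and $k\ge s$,*

$$r^*\asymp\frac1n\Big[s\log\Big(1+\frac{\sqrt{p\ell}}s\Big)+\ell\Big].$$

*Proof.* Condition (1) gives $q=p$, $\ell\le n/\log^2n$, and $\mathcal R(p)/n\le(\sqrt{p\ell}+\ell)/n\le3\sqrt{\ell/N}$. Combine Theorems 1 and 2. ∎

### C. Orders Beyond the Sample Size

The $p$ initial values carry information about the autocovariances. Using them removes the dependence on $p$ once $p>n$. Our estimator is a Dantzig selector [17] for the Yule–Walker equations, as in [18], with a covariance estimate that treats the lags unequally.

**Theorem 3 (Arbitrary Order).** *There are constants $\mathscr B',\mathscr D'$, depending only on $M$, with the following property. For every $p$, if $n\ge\mathscr D'k(\log^4(2q)+\ell)$, then a test based on one linear program is reliable at $\mathscr B'k\log(2q/\delta)/n$.*

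*Proof.* **Step 1.** Put $\ell'=\log(2q/\delta)$, and let

$$V_t=(x_t,\dots,x_{t-p},y_{t-1},\dots,y_{t-p})^\top,\qquad G=\mathbb EV_tV_t^\top.$$

Let $J$ be the set of coordinates whose lag is at most $n^2$ or at least $p-n^2$. Then $\log|J|\lesssim\log(2q)$.

For $i,j\in J$, set $\widehat G_{ij}=n^{-1}\sum_{t=1}^nV_{ti}V_{tj}$. For the other pairs, let $\widehat G_{ij}$ be the average of $V_{ti}V_{tj}$ over all integers $t$ at which both factors are observed. Write $\widehat G-G=E_1+E_2$, where $E_1$ is the part on $J\times J$.

Entries of the second kind occur only when $q=n$. Each averages $d>n^2$ products, and for each $d$ there are at most four distinct such averages. Apply Lemma C.1(b) with $r=\log(Cd^2/\delta)$ and sum the failure probabilities over $d$. With probability at least $1-\delta/3$,

$$\max_{i,j}|(E_2)_{ij}|\le C\sqrt{\ell'}/n.\tag{6}$$

**Step 2.** Let $\vartheta=(1,-\theta^*)$. Parseval's identity gives $\|\vartheta\|^2\le M$, so $\|\vartheta\|_1\le C\sqrt k$. The process $\sum_{j\in J}\vartheta_jV_{tj}$ thus has variance at most $C$ and spectral density at most $Ck$. By Lemma C.1(b) and a union bound over $J$, with probability at least $1-\delta/3$,

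$$\|E_1\vartheta\|_\infty\lesssim\sqrt{\ell'/n}+\sqrt k\,\ell'/n\lesssim\sqrt{\ell'/n}.$$

All entries of $G\vartheta=\mathbb E[V_t\epsilon_t]$ except the first vanish. Together with (6), this shows that $\theta^*$ is feasible for

$$\widehat\theta\in\arg\min\big\{\|\theta\|_1:\ |[\widehat G(1,-\theta)]_i|\le\lambda'\text{ for all }i\ge2\big\},$$

where $\lambda'=C_1\sqrt{\ell'/n}$ and $C_1$ is a large constant.

**Step 3.** Let $v=(0,\widehat\theta-\theta^*)$. Minimality and sparsity give $\|v\|_1\le2\sqrt k\|v\|$. Feasibility gives $v^\top\widehat Gv\le2\lambda'\|v\|_1$. Outside a further event of probability $\delta/3$, Proposition B.2 and (6) give

$$v^\top\widehat Gv\ge\big(K^{-1}-C\mathscr D'^{-1/2}-Ck\sqrt{\ell'}/n\big)\|v\|^2\ge\frac{\|v\|^2}{2K}.$$

Hence $\|v\|\le\Delta:=8K\sqrt k\,\lambda'$. The test that rejects when $\|\widehat\theta_{(2)}\|>\Delta$ is reliable at $9\Delta^2$. ∎

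One may ask whether Corollary 1 persists for $p\gg n$. Bartlett [19] observed that autocorrelation in two independent series inflates the variance of their sample cross-correlations. We turn this effect into an obstruction for every test.

**Theorem 4 (Necessity of the Restriction on the Order).** *There are absolute constants $c,p_0>0$ such that, if $p\ge\max\{n,p_0\}$ and $\sqrt p\le s=k\le p/\log p$, then*

$$r^*\ge c\min\big\{p/n^{3/2},\ (k/p^2)^{1/3}\big\}.$$

*Proof.* We interpolate between a prior on the null and a prior on the alternative, and bound the derivative of the mixture density.

**Step 1.** Let $\rho^2$ be $c_0$ times the minimum above, and put

$$\tau=\rho/\sqrt k,\qquad\varepsilon=k/(16p),\qquad\kappa=\tau\sqrt p,\qquad\eta=C_2\rho\sqrt{\log p}.$$

Here $C_2$ is a large absolute constant, and $c_0$ is then chosen small. We have $\kappa^2\le c_0$ and $\rho^2\le c_0p^{-1/3}$, so $\kappa$ and $\eta$ are small.

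Define two measures on $2\times2$ matrices. The measure $\nu_0$ has unit mass at each of $\pm\tau I$. The measure $\nu_1$ has unit mass at each of the eight matrices whose only non-zero entry is $\pm\tau$. For $\alpha\in[0,1]$, put $\nu_\alpha=(1-\alpha)\nu_0+\alpha\nu_1$. The signed measure $\nu=\nu_1-\nu_0$ satisfies

$$\int D\,d\nu=0,\qquad\int D^2\,d\nu=0,\qquad\int DD^\top d\nu=2\tau^2I.\tag{7}$$

For each lag $j\le p$ and each atom $D$, draw an independent Poisson count $\pi_{j,D}$ with mean $\varepsilon\nu_\alpha(\{D\})$. Set

$$U(z)=\sum_{j,D}\pi_{j,D}Dz^j,\qquad A=I-U,\qquad\Sigma=\sigma I,\quad\sigma=1-\alpha\rho^2/8.$$

The real and imaginary parts of each entry of $U(z)$ are centered compound Poisson variables, with jumps at most $\tau$ and variance at most $\rho^2/2$. By Bernstein's inequality and Lemma C.2, $\|U\|_{L^\infty}\le\eta$ with probability at least $1-p^{-2}$. On this event Assumption 1 holds, with stability following from the maximum principle.

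At $\alpha=0$, the two series are independent autoregressions with the same coefficients, so $b=0$. At $\alpha=1$, the number of lags with exactly one jump in the $(1,2)$ entry is binomial with mean at least $k/10$. At both endpoints, the number of jumps in the first row is Poisson with mean at most $k/4$. For large $p_0$, each prior therefore puts mass at least $0.9$ on its hypothesis, the alternative being $\|b\|^2\ge\rho^2/16$.

Let $f_{U,\sigma}$ be the density of the data, redefined as $f_{0,\sigma}$ when $\|U\|_{L^\infty}>1/2$. Let $\bar f_\alpha=\mathbb E_\alpha f_{U,\sigma}$. A test reliable at $\rho^2/16$ would force $\int|\bar f_1-\bar f_0|\ge1.2$. We show that this integral is at most $1$.

**Step 2.** Differentiating the Poisson weights gives $\partial_\alpha\bar f_\alpha=\mathbb E_\alpha g_U$, where

$$g_U=\varepsilon\sum_{j=1}^p\int(f_{U+Dz^j,\sigma}-f_{U,\sigma})\,d\nu(D)-\frac{\rho^2}8\partial_\sigma f_{U,\sigma}.$$

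Always $\int|g_U|\lesssim k+\sqrt N\lesssim p$. The event $\|U\|_{L^\infty}>\eta$ therefore contributes $O(1/p)$.

Now fix $U$ with $\|U\|_{L^\infty}\le\eta$. Put

$$\Phi(U)=\sigma(I-U)^{-1}(I-U)^{-H},\qquad\Gamma=T(\Phi(U)),\qquad E_{j,D}=T\big(\Phi(U+Dz^j)-\Phi(U)\big).$$

Then $\Gamma\succeq I/2$ and $\|E_{j,D}\|\le1/4$. Lemma C.4 gives

$$\int|g_U|\le\sum_{d\ge1}2^d\|\operatorname{Sym}\mathcal E_d\|,\qquad\mathcal E_d=\varepsilon\sum_j\int E_{j,D}^{\otimes d}\,d\nu-\mathbf 1_{\{d=1\}}\frac{\rho^2}{8\sigma}\Gamma.\tag{8}$$

Here Sym averages over the permutations of the $2d$ tensor indices.

For $X=Dz^j$, Taylor's formula gives, uniformly on the circle,

$$\Phi(U+X)-\Phi(U)=\Phi'(U)[X]+X^2+XX^H+(X^H)^2+O(\eta\tau^2).\tag{9}$$

The map $\Phi'(U)$ is real-linear and bounded, and $\Phi'(U)[X]=X+X^H+O(\eta\tau)$. For $a\in\mathbb R^p$, Parseval's identity and $N\le2p$ then yield

$$\Big\|\sum_ja_jE_{j,D}\Big\|_F\lesssim\sqrt N(\tau\|a\|+\tau^2\|a\|_1)\lesssim\kappa\|a\|.$$

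Applying this coordinate by coordinate, we get for any tensors $Y_j$

$$\Big\|\sum_jE_{j,D}\otimes Y_j\Big\|\le C\kappa\Big(\sum_j\|Y_j\|^2\Big)^{1/2}.\tag{10}$$

The same bounds hold for $E^0_{j,D}=T(Dz^j+D^\top z^{-j})$.

**Step 3.** We bound the terms of (8).

*The term $d=1$.* By (7) and (9), the sum over $j$ has symbol $(\rho^2/8)I+O(\eta\rho^2)$. The multiple of $\Gamma$ cancels its leading part, up to the same error. Hence $\|\mathcal E_1\|_F\lesssim\sqrt p\,\eta\rho^2$.

*The terms $d\ge3$.* By (10), $\|\mathcal E_d\|\lesssim\varepsilon\sqrt p\,(C\kappa)^d$. Together they contribute $O(\varepsilon\sqrt p\,\kappa^3)=O(p\rho^3/\sqrt k)$.

*The term $d=2$.* We have $\|E_{j,D}-E^0_{j,D}\|_F\lesssim\eta\kappa$. By (10), replacing $E_{j,D}$ by $E^0_{j,D}$ changes $\mathcal E_2$ by $O(\varepsilon\sqrt p\,\eta\kappa^2)=O(\sqrt p\,\eta\rho^2)$.

It remains to bound $\varepsilon\operatorname{Sym}\sum_{j=1}^p\mathcal H_j$, where $\mathcal H_j=\int(E^0_{j,D})^{\otimes2}d\nu$ for $0\le j<N$. For $v=(v_1,v_2)\in\mathbb R^{2N}$, extended by zeros, put $S_{ii'}(j)=\sum_tv_{i,t}v_{i',t-j}$. Direct calculation gives

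$$\langle\mathcal H_j,v^{\otimes4}\rangle=8\tau^2\big[S_{12}(j)^2+S_{12}(-j)^2-2S_{11}(j)S_{22}(j)\big].$$

The key cancellation is the identity

$$\sum_{j\in\mathbb Z}S_{12}(j)^2=\int|v_1(z)|^2|v_2(z)|^2=\sum_{j\in\mathbb Z}S_{11}(j)S_{22}(j).$$

It holds for every $v$, and therefore

$$\operatorname{Sym}\sum_{j=1}^p\mathcal H_j=-\operatorname{Sym}\Big(\frac12\mathcal H_0+\sum_{j=p+1}^{N-1}\mathcal H_j\Big).$$

The tensors $\mathcal H_j$ have disjoint supports, and $\|\mathcal H_j\|\lesssim\tau^2(N-j)$. The right side thus has norm $O(\tau^2(p+n^{3/2}))$.

Finally, $\varepsilon\tau^2=\rho^2/(16p)$, and $\sqrt p\,\eta\rho^2\lesssim p\rho^3/\sqrt k$ because $k\le p/\log p$. Integrating over $\alpha$ gives

$$\int|\bar f_1-\bar f_0|\lesssim\rho^2+\frac{\rho^2n^{3/2}}p+\frac{p\rho^3}{\sqrt k}+\frac1p\lesssim c_0+\frac1{p_0}.$$

The integral is at most $1$ for small $c_0$ and large $p_0$. ∎

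### D. Discussion of the Results

**Remark 1 (Gain in the rate).** Take $\delta$ to be a negative power of $p$, as in [10]. Theorem 1 then replaces $k\log(2p)$ by a quantity of order at most $\min\{s\log(2p),\sqrt{p\log(2p)}\}$. The gain is at least of order $\max\{k/s,\ k\sqrt{\log(2p)/p}\}$, which can be a power of $p$ even when $s=k$. We use different statistics and do not claim these rates for the statistic of [10].

**Remark 2 (Gain in the sample size).** The factor $\mathscr D''$ of [10] grows with $p$. It is at least a constant times $\zeta^2$, where $\zeta\ge54\mu_{\max}(A)/\mu_{\min}(\breve A)$. Here $\breve A(z)$ is the characteristic polynomial of the companion form, and $\mu_{\min},\mu_{\max}$ are the extreme squared singular values on the circle.

Since $\breve A(z)$ maps $(v,zv,\dots,z^{p-1}v)$ to $(A(z)v,0,\dots,0)$, we have $\zeta\ge54p$. The theorem of [10] therefore requires $n\gtrsim kp^2\log(2p)$. For large $n$, condition (1) covers that entire range, and Corollary 1 gives the optimal rate throughout it.

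**Remark 3 (Sharpness of the range).** Fix $\delta$. Let $p=\omega n$ with $\omega\to\infty$ and $\omega\le n^{1/11}$, and let $s=k=\lceil\omega^5\sqrt n\rceil$. Theorem 4 gives $r^*\gtrsim\omega/\sqrt n$, whereas $\mathcal R(p)/n=O(\sqrt{\omega/n})$. So (1) can be relaxed by at most logarithmic factors, even for models with $k\log^4p=o(n)$.

**Remark 4 (Unknown sparsity).** Run the test of Theorem 1 for $s=1,2,4,\dots,2^{\lceil\log_2p\rceil}$, with $\delta'=\delta/(2+\log_2p)$, and reject if any run rejects. The proof did not use $s\le p$, and doubling $s$ at most doubles $\mathcal R(p)$. This single test therefore satisfies Theorem 1 for all $s$, with $\delta'$ in place of $\delta$ in (1) and in $\mathcal R(p)$.

## IV. Concluding Remarks

We determined the minimax separation for testing Granger causality in Gaussian BVAR models whose order is at most $n$ divided by a power of $\log n$. In this range the nuisance coefficients affect only the constants, and the range is maximal up to logarithms.

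For larger orders, Theorems 2 and 3 match at fixed $\delta$ when $s=k\le q^{1/2-\gamma}$ for a fixed $\gamma>0$ and $Nk^2\log^2(2q)\le n^2$. Elsewhere our bounds can leave a gap. Closing it, removing the need to know $M$, and treating conditional Granger causality remain open.

## Appendix A: Analysis of the Two-Sided Regression

The first proposition is a quantitative form of Sims' characterization [13]. Part (c) uses the polynomial approximation argument for inverses of band matrices [20]. Let $Q=F^{-1}=A^H\Sigma^{-1}A$, which is a trigonometric polynomial of degree at most $p$.

**Proposition A.1.** *Under Assumption 1, the following hold.*

*(a) $y=h(\mathsf B)x+u$, where $h=-Q_{21}/Q_{22}$. The process $u$ is independent of $x$ and has spectral density $1/Q_{22}\in[1/K,K]$.*

*(b) The standardized innovation of $x$ with respect to its own past is $e_t=\psi(\mathsf B)x_t$, where $\psi$ and $1/\psi$ are analytic and bounded by $\sqrt K$ on the closed unit disc.*

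*(c) Each of $h$, $\psi$ and $1/Q_{22}$ is within $Cn^{-3}$, in $L^\infty$, of a trigonometric polynomial of degree at most $L$.*

*(d) With $\mu_j=\mathbb E[e_{t+j}y_t]$,*

$$\sum_{j\ge1}h_{-j}^2\lesssim\sum_{j\ge1}\mu_j^2\lesssim\|b\|^2\lesssim\sum_{j=1}^pb_j\mu_j.$$

*In particular, $\mu=(\mu_1,\dots,\mu_p)$ satisfies (2).*

*Proof.* (a) Inverting a $2\times2$ matrix gives $h=F_{21}/F_{11}$. So $u$ has zero cross-spectrum with $x$, and its spectral density is $\det F/F_{11}=1/Q_{22}$. Gaussianity gives independence.

(b) By the Fejér–Riesz theorem, $Q_{22}=|g|^2$ for a real polynomial $g$ of degree at most $p$, with $g(0)>0$ and no zeros in the closed disc. Put $\psi=\det A/(g\sqrt{\det\Sigma})$. Then $\psi^{\pm1}$ are analytic there, $\psi(0)>0$, and $|\psi|^2F_{11}=1$ on the circle. The bounds follow from the maximum principle.

(c) Let $i=\lceil3K^2\log n\rceil$. The trigonometric polynomial $K^{-1}\sum_{j=0}^{i-1}(1-Q_{22}/K)^j$ has degree at most $(i-1)p$. It differs from $1/Q_{22}$ by at most $K(1-K^{-2})^i\le Kn^{-3}$. Multiply it by $hQ_{22}=-Q_{21}$ or by $\psi Q_{22}=\bar g\det A/\sqrt{\det\Sigma}$. Both factors are bounded by $C$ and have degree at most $2p$.

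(d) Let $\Omega_t$ be the residual of $b(\mathsf B)y_t$ after projection on $x_{t-1},x_{t-2},\dots$. The model gives $e_t/\psi_0=\epsilon_t+\Omega_t$. Since $\epsilon_t$ is independent of the past, $\mu_j=\psi_0\mathbb E[\Omega_ty_{t-j}]$ for $j\ge1$.

The variable $\Omega_t$ equals $b(\mathsf B)u_t$ plus a linear functional of $x$. Therefore $\|b\|^2/K\le\mathbb E\Omega_t^2\le K\|b\|^2$. The last inequality in (d) follows from $\sum_jb_j\mu_j=\psi_0\mathbb E\Omega_t^2$. For finitely supported $a$, Cauchy–Schwarz gives $\sum_ja_j\mu_j\le\psi_0K\|a\|\|b\|$, which proves the middle inequality.

Finally, $\mu_j$ is the coefficient of $z^{-j}$ in $h/\psi$. As $\psi$ is analytic, $h$ and $\psi\sum_{j\ge1}\mu_jz^{-j}$ have the same coefficients at negative indices. Since $|\psi|\le\sqrt K$, the first inequality follows. ∎

**Proposition A.2.** *Under Assumption 1 and (1), with $\mathscr D$ large, (3) holds with probability at least $1-\delta/2$.*

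*Proof.* Put $\tilde h=(h_{-i})_{|i|\le L}$ and $\zeta_t=\sum_{|i|>L}h_ix_{t-i}$. Then

$$\mu^{(a)}=\big[\sqrt m\,R_a\tilde h+O_a^\top\zeta_{I_a}\big]_{1:p}.$$

By Proposition A.1(c), $\mathbb E\zeta_t^2\le Cn^{-6}$. Lemma C.1(a) gives $\|\zeta_{I_a}\|\le1/2$ for both $a$, with probability at least $1-\delta/4$.

Let $R^\top R$ be the Cholesky factorization of the covariance of $(x_{t+i})_{|i|\le L}$. By Proposition B.1 and Lemma C.3, with probability at least $1-\delta/4$, for both $a$,

$$\|R_a-R\|\lesssim\log n\,\sqrt{L\log(n/\delta)/n}\lesssim\mathscr D^{-1/2}.$$

Both factors are upper triangular, so the entries $1,\dots,p$ of $(R_a-R)\tilde h$ involve only $h_{-1},\dots,h_{-L}$. By Proposition A.1(d), these entries have Euclidean norm at most $C\mathscr D^{-1/2}\|b\|$.

It remains to compare $R\tilde h$ with $\mu$. Let $\tilde e_j$ be the standardized residual of $x_{t+j}$ on $x_{t-L},\dots,x_{t+j-1}$. Then $(R\tilde h)_j=\mathbb E[\tilde e_j(y_t-\zeta_t)]$.

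For $j\ge1$, Proposition A.1(b,c) places the infinite-past predictor of $x_{t+j}$ within $Cn^{-3}$, in root mean square, of the span of these regressors. The finite-past and infinite-past residuals thus differ by at most $Cn^{-3}$, and both have standard deviation at least $K^{-1/2}$. Hence $\mathbb E(\tilde e_j-e_{t+j})^2\le Cn^{-6}$, and

$$\sqrt m\,\|[R\tilde h]_{1:p}-\mu\|\le C\sqrt{mp}\,n^{-3}\le1/2.$$

Adding the three bounds proves (3). ∎

## Appendix B: Concentration of the Lagged Designs

**Proposition B.1.** *Let $d=2L+1\le m$ and $r=\log(d/\delta)$. With probability at least $1-\delta/8$,*

$$\|W_a^\top W_a-\mathbb EW_a^\top W_a\|\lesssim\sqrt{dmr}+dr.$$

*Proof.* Let $\mathbf x$ be the vector of the $m+d-1$ samples appearing in $W_a$. Pad it with zeros, and append to $W_a$ the $2(d-1)$ incomplete rows, obtaining $\overline W$. Then $\overline W^\top\overline W$ is Toeplitz with symbol $\mathbf x^\top B_\omega\mathbf x$, where

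$$(B_\omega)_{tt'}=\cos((t-t')\omega)\mathbf 1_{\{|t-t'|<d\}},\qquad\|B_\omega\|\le2d,\qquad\|B_\omega\|_F^2\le4dm.$$

Lemmas C.1(b) and C.2 bound the centered symbol uniformly by $C(\sqrt{dmr}+dr)$, with probability at least $1-\delta/16$.

Up to reordering, the appended rows form two submatrices of convolution operators. Their symbols are Gaussian polynomials of degree less than $d$, with variance at most $Kd$ at each point. By Lemmas C.1(a) and C.2, their squared norms are at most $Cdr$, with probability at least $1-\delta/16$. The expected Gram matrix of the appended rows has norm at most $2dK$. ∎

The next proof follows the treatment of partial random circulant matrices in [21].

**Proposition B.2.** *In the setting of Theorem 3, with probability at least $1-\delta/3$, we have $|v^\top E_1v|\le C\mathscr D'^{-1/2}$ for all $v$ with $\|v\|\le1$ and $\|v\|_1\le2\sqrt k$.*

*Proof.* We may assume that $v$ is supported on $J$. Write $(v^\top V_t)_{t=1}^n=P_v\xi$, with $\xi$ standard Gaussian and $P_v$ linear in $v$. Then $nv^\top E_1v=\|P_v\xi\|^2-\mathbb E\|P_v\xi\|^2$ and $\|P_v\|_F^2\le Kn$.

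The set $J$ consists of at most four runs of consecutive lags. The norm $\|P_v\|$ is at most $\sqrt K$ times the sum of the $L^\infty$ norms of the corresponding polynomials. By Lemma C.2, $\|P_v\|\le C\max_i|a_i^\top v|$ for $O(|J|)$ fixed vectors $a_i$ with entries in $[-1,1]$. In particular, $\|P_v\|\le C\|v\|_1\le C\sqrt k$.

Following Maurey, approximate $v$ by an average of $j$ independent random vertices of the $\ell_1$ ball of radius $2\sqrt k$, each with mean $v$. The expected error in the seminorm $\|P_\cdot\|$ is at most $C\sqrt{k\log|J|/j}$. Together with the volume bound, this shows that the logarithm of the covering number at radius $\epsilon\le C\sqrt k$ is at most

$$C\min\big\{k\epsilon^{-2}\log^2|J|,\ |J|\log(1+C\sqrt k/\epsilon)\big\}.$$

Splitting at $\epsilon=\sqrt k/|J|$ bounds Dudley's integral by $C\sqrt k\log^2(2q)$. Apply Lemma C.1(c) with $r=\log(6/\delta)$. There $\beta^2\lesssim k(\log^4(2q)+\ell)\le n/\mathscr D'$, which gives the claim. ∎

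## Appendix C: Concentration Inequalities and Technical Lemmas

**Lemma C.1.** *For $r\ge1$, each of the following holds with probability at least $1-2e^{-r}$.*

*(a) If $\xi\sim\mathcal N(0,\Gamma)$ and $f$ is $1$-Lipschitz, then $|f(\xi)-\mathbb Ef(\xi)|\le\sqrt{2r\|\Gamma\|}$.*

*(b) If $\xi,\xi'$ are jointly centered Gaussian with covariances $\Gamma,\Gamma'$, then*

$$|\xi^\top\xi'-\mathbb E\xi^\top\xi'|\le C\|\Gamma\|^{1/2}\big(\sqrt{r\operatorname{tr}\Gamma'}+r\|\Gamma'\|^{1/2}\big).$$

*(c) Let $\xi$ be standard Gaussian, and let $\mathcal P$ be a set of matrices with spectral-norm covering numbers $\mathsf N(\epsilon)$. Put $\beta=\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon+\sqrt r\sup_{\mathcal P}\|P\|$. Then*

$$\sup_{\mathcal P}\big|\|P\xi\|^2-\mathbb E\|P\xi\|^2\big|\le C\beta\big(\beta+\sup_{\mathcal P}\|P\|_F\big).$$

*Proof.* Part (a) is Gaussian concentration. Part (b) is the Hanson–Wright inequality [22], applied after writing both vectors as linear images of one standard Gaussian vector. Part (c) is [21, Theorem 3.1] combined with Dudley's bound on the $\gamma_2$ functional. ∎

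**Lemma C.2.** *A scalar or matrix trigonometric polynomial of degree at most $d\ge1$ has supremum norm at most twice its maximum over $7d$ equally spaced points.*

*Proof.* Use Bernstein's inequality $\|f'\|_{L^\infty}\le d\|f\|_{L^\infty}$ and $\pi/7<1/2$. ∎

Bounds of the next type are known [23]. We include a short proof.

**Lemma C.3.** *If symmetric $d\times d$ matrices $G_0,G_1$ have eigenvalues in $[1/(2K),2K]$, their Cholesky factors differ in norm by at most $C\log(2d)\|G_1-G_0\|$.*

*Proof.* Differentiate $R^\top R=(1-\alpha)G_0+\alpha G_1$ in $\alpha$. This shows that $\dot RR^{-1}$ is the upper triangular part, with halved diagonal, of $R^{-\top}(G_1-G_0)R^{-1}$. By repeated bisection, the strict upper triangle of a matrix is a sum of $\lceil\log_2d\rceil$ matrices, each made of submatrices on disjoint rows and columns. Truncation thus multiplies the norm by at most $1+\lceil\log_2d\rceil$. Since $\|R^{\pm1}\|\le\sqrt{2K}$, integration over $\alpha$ finishes the proof. ∎

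**Lemma C.4.** *Let $\phi_\Gamma$ be the $\mathcal N(0,\Gamma)$ density, with $\Gamma\succeq I/2$. Let $E_0,\dots,E_r$ be symmetric, with $\|E_i\|\le1/4$ for $i\ge1$. For real $c_i$, put*

$$g=\sum_{i=1}^rc_i(\phi_{\Gamma+E_i}-\phi_\Gamma)+\partial_\alpha\phi_{\Gamma+\alpha E_0}\big|_{\alpha=0},\qquad\mathcal E_d=\sum_{i=1}^rc_iE_i^{\otimes d}+\mathbf 1_{\{d=1\}}E_0.$$

*Then $\int|g|\le\sum_{d\ge1}2^d\|\operatorname{Sym}\mathcal E_d\|$, where the norms are Euclidean tensor norms.*

*Proof.* Whitening by $\Gamma^{-1/2}$ commutes with Sym and multiplies the $d$th norm by at most $2^d$. It therefore suffices to prove the bound without the factors $2^d$ when $\Gamma=I$ and $\|E_i\|\le1/2$ for $i\ge1$. In that case $g/\phi_I\in L^2(\phi_I)$, and

$$\int g(y)\,e^{v^\top y-\|v\|^2/2}\,dy=\sum_{d\ge1}\frac{\langle\mathcal E_d,v^{\otimes2d}\rangle}{2^dd!}.$$

The exponential is the generating function of the Hermite polynomials. Parseval's identity gives

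$$\Big(\int|g|\Big)^2\le\int\frac{g^2}{\phi_I}=\sum_{d\ge1}\binom{2d}d4^{-d}\|\operatorname{Sym}\mathcal E_d\|^2.$$

The claim follows from $\binom{2d}d\le4^d$. ∎

## References

[1] C. W. J. Granger, "Investigating causal relations by econometric models and cross-spectral methods," *Econometrica*, 1969.

[2] A. Gupta and M. H. Seo, "Robust inference on infinite and growing dimensional time series regression," arXiv:1911.08637.

[3] A. Mikusheva and M. Sølvsten, "Linear regression with weak exogeneity," arXiv:2308.08958.

[4] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Ann. Statist.*, 2015.

[5] L. Zheng and G. Raskutti, "Testing for high-dimensional network parameters in auto-regressive models," *Electron. J. Statist.*, 2019.

[6] Y. Deshpande, A. Javanmard, and M. Mehrabi, "Online debiasing for adaptively collected high-dimensional data with applications to time series analysis," arXiv:1911.01040.

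[7] A. Hecq, L. Margaritella, and S. Smeekes, "Granger causality testing in high-dimensional VARs: a post-double-selection procedure," arXiv:1902.10991.

[8] A. Babii, E. Ghysels, and J. Striaukas, "High-dimensional Granger causality tests with an application to VIX and news," arXiv:1912.06307.

[9] J. Shi and R. D. Shah, "Conditional independence testing in time series," arXiv:2609.20772.

[10] P. Das and B. Babadi, "Non-asymptotic guarantees for reliable identification of Granger causality via the LASSO," arXiv:2103.02774.

[11] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, 2002.

[12] Y. I. Ingster, A. B. Tsybakov, and N. Verzelen, "Detection boundary in sparse regression," *Electron. J. Statist.*, 2010.

[13] C. A. Sims, "Money, income, and causality," *Amer. Econ. Rev.*, 1972.

[14] D. R. Cox, "A note on data-splitting for the evaluation of significance levels," *Biometrika*, 1975.

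[15] A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth, "The projected covariance measure for assumption-lean variable significance testing," *Ann. Statist.*, 2024.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[17] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, 2007.

[18] F. Han, H. Lu, and H. Liu, "A direct estimation of high dimensional stationary vector autoregressions," *J. Mach. Learn. Res.*, 2015.

[19] M. S. Bartlett, "Some aspects of the time-correlation problem in regard to tests of significance," *J. Roy. Statist. Soc.*, 1935.

[20] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, 1984.

[21] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

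[22] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[23] Z. Drmač, M. Omladič, and K. Veselić, "On the perturbation of the Cholesky factorization," *SIAM J. Matrix Anal. Appl.*, 1994.
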